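\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\bFDR}{\textnormal{bFDR}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{A pigeonhole proof of boundary FDR control for the\\ minimally adaptive Support Line procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{mostow2026masl} showed that their Minimally Adaptive Support Line (MASL) procedure controls the boundary false discovery rate when the $p$-values are independent and uniform under the null. The probabilistic work behind this guarantee is done by a lemma of \citet{soloff2024edge}, which has been proved by differentiating an optimal value and by evaluating a telescoping sum. We give a self-contained proof of the full guarantee that needs neither calculation. Two inequalities show that two values of a $p$-value, each of which makes it the last rejection, never differ by a multiple of the slope of the support line. The pigeonhole principle then bounds the total length of all such values by that slope. We illustrate the argument for $m=2$ hypotheses.
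\end{abstract}

\section{Introduction}

One way to judge a list of discoveries is by its weakest member. Let $p_1,\dots,p_m\in[0,1]$ be $p$-values for null hypotheses $H_1,\dots,H_m$, of which $m_0=\pi_0m$ are true. Sort them as $p_{(1)}\le\dots\le p_{(m)}$, with any fixed rule for ties, and label the hypotheses $H_{(1)},\dots,H_{(m)}$ to match. Put $p_{(0)}=0$ and regard $H_{(0)}$ as false. A procedure that rejects $H_{(1)},\dots,H_{(R)}$ has boundary false discovery rate \citep{xiang2026frequentist}
\[
\bFDR(R)=\P(H_{(R)}\text{ is true}).
\]

For a level $\alpha\ge0$, the Support Line procedure SL$(\alpha)$ of \citet{soloff2024edge} makes $R_\alpha$ rejections, where $R_\alpha$ is the largest minimizer of
\begin{equation}\label{eq:objective}
p_{(k)}-ck\quad\text{over }k=0,\dots,m,\qquad c=\alpha/m.
\end{equation}
Its guarantee $\bFDR(R_\alpha)\le\pi_0\alpha$ comes from their Lemma~2: however the other $p$-values are fixed, a uniform $p$-value is the last rejection with probability at most $c$. They prove the lemma by applying the fundamental theorem of calculus to the minimum of \eqref{eq:objective}. A second proof, in Appendix~B of the arXiv version of \citet{xiang2026frequentist}, computes the probability one rank at a time and telescopes the sum.

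\citet{mostow2026masl} improve SL uniformly by raising the slope to $\alpha/(m-1)$ whenever SL makes a rejection, as \citet{solari2017minimally} did for the Benjamini--Hochberg procedure. The validity of the resulting procedure, MASL, is established in two steps. A short argument reduces it to the guarantee for SL, and that guarantee is then quoted.

This note proves both steps from the definitions. The reduction is already elementary, and we keep its idea unchanged. Our contribution is to the step that carries the difficulty. Instead of measuring the set of values that make $p_i$ the last rejection, we compare two of its points and find that they are distinct modulo $c$. A set with this property has length at most $c$, by the one-dimensional case of the pigeonhole principle of \citet{blichfeldt1914}.

\section{Main result}\label{sec:main}

As in \citet{soloff2024edge}, fix an index $i$ and all the $p$-values except $p_i$. Call $x\in(0,1)$ a \textit{winning value} if it differs from the fixed $p$-values and $H_i$ is the last rejection of SL$(\alpha)$ when $p_i=x$. The set $W$ of winning values is described by finitely many linear inequalities in $x$, so it is measurable.

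\begin{proposition}\label{prop:fold}
No two distinct winning values differ by an integer multiple of $c=\alpha/m$. Consequently, $W$ has Lebesgue measure at most $c$.
\end{proposition}

\begin{proof}
If $c=0$ then $W$ is empty, so let $c>0$. Take winning values $x<y$, and let $k$ and $\ell$ be the ranks of $p_i$ when $p_i=x$ and when $p_i=y$, respectively.

When $p_i=x$, the index $k$ minimizes \eqref{eq:objective} and exactly $\ell$ of the $p$-values lie below $y$, so
\[
x-ck\;\le\;p_{(\ell)}-c\ell\;<\;y-c\ell.
\]
When $p_i=y$, the index $\ell$ minimizes \eqref{eq:objective} and exactly $k-1$ of the $p$-values lie below $x$, so
\[
y-c\ell\;\le\;p_{(k-1)}-c(k-1)\;<\;x-c(k-1),
\]
where for $k=1$ we use $p_{(0)}=0<x$. The two displays say that
\begin{equation}\label{eq:between}
\ell-k\;<\;\frac{y-x}{c}\;<\;\ell-k+1,
\end{equation}
which proves the first claim. Now cut $W$ into the pieces $W\cap[nc,(n+1)c)$, $n=0,1,\dots$, and shift the $n$th piece left by $nc$. By the first claim the shifted pieces are disjoint subsets of $[0,c)$, so their measures sum to at most $c$.
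\end{proof}

In words, SL will raise its threshold by up to $c$ for each extra rejection. With $p_i$ at $x$, it declines to go from $x$ to $y$ for $\ell-k$ extra rejections. With $p_i$ at $y$, the same move earns one rejection more, and SL accepts it. This places $(y-x)/c$ between two consecutive integers.

We turn to MASL$(\alpha)$, whose number of rejections is denoted by $R_\alpha^+$. For $m=1$ it is $R_\alpha^+=R_\alpha=1\{p_1\le\alpha\}$, and for $m\ge2$ it is
\[
R_\alpha^+=R_\beta\cdot1\{R_\alpha>0\},\qquad \beta=\frac{m\alpha}{m-1}.
\]
Parts (a) and (b) below are Proposition~1 and Corollary~2 of \citet{mostow2026masl}.

\begin{theorem}\label{thm:masl}
We have $\bFDR(R_\alpha^+)\le\alpha$ for every $\alpha\ge0$ under either of the following conditions:
\begin{enumerate}
\item[\textnormal{(a)}] $\bFDR(R_\gamma)\le\pi_0\gamma$ for every $\gamma\ge0$;
\item[\textnormal{(b)}] the $p$-values are independent, and those of the true nulls are \textnormal{Uniform}$(0,1)$.
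\end{enumerate}
\end{theorem}

\begin{proof}
Assume (b), and let $H_i$ be true. Given the other $p$-values, $p_i$ is uniform, so almost surely it lies in $(0,1)$ and ties with none of them. By Proposition~\ref{prop:fold}, $H_i$ is the last rejection of SL$(\gamma)$ with probability at most $\gamma/m$. Summing over the $m_0$ true nulls gives (a).

Assume (a). The case $m=1$ is immediate, and for $m\ge2$,
\[
\{H_{(R_\alpha^+)}\text{ is true}\}=\{R_\alpha>0\}\cap\{H_{(R_\beta)}\text{ is true}\}.
\]
If $m_0=m$, the first event on the right has probability $\bFDR(R_\alpha)\le\alpha$. If $m_0\le m-1$, the second has probability $\bFDR(R_\beta)\le m_0\alpha/(m-1)\le\alpha$.
\end{proof}

This completes the proof of the guarantee. The remaining sections illustrate the argument and compare it with its predecessors.

\section{Illustration for $m=2$ hypotheses}\label{sec:two}

Take $m=2$ and $0<\alpha\le1$, so that $c=\alpha/2$, and fix $p_2=q$. A value $p_1=x\in(0,1)$ below $q$ wins when $x\le c$ and $x<q-c$. A value above $q$ wins when $x\le2c$ and $x\le q+c$. Up to endpoints, therefore,
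\[
W=\begin{cases}
(q,\,q+c)&\text{if }q\le c,\\
(0,\,q-c)\cup(q,\,2c)&\text{if }c<q<2c,\\
(0,\,c)&\text{if }q\ge2c.
\end{cases}
\]
Even here $W$ can be disconnected or bounded away from zero, so one cannot bound its length by showing that $W\subseteq[0,c]$. That inclusion does hold, without overlaps, after reduction modulo $c$. Figure~\ref{fig:fold} shows the middle case. A point of the left piece and a point of the right piece are more than $c$ and less than $2c$ apart, which is \eqref{eq:between} with $k=1$ and $\ell=2$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=1.4cm,y=1cm]
\draw (0,0)--(6.4,0);
\draw[line width=4pt,blue!60] (0,0)--(1.2,0);
\draw[line width=4pt,orange] (4.2,0)--(6,0);
\foreach \x/\lab in {0/{0},1.2/{q-c},3/{c},4.2/{q},6/{2c}}
  {\draw (\x,-0.13)--(\x,0.13) node[above] {$\lab$};}
\node[left] at (-0.2,0) {$W$};
\draw[line width=4pt,blue!60] (0,-1.4)--(1.2,-1.4);
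\draw[line width=4pt,orange] (1.2,-1.4)--(3,-1.4);
\foreach \x/\lab in {0/{0},1.2/{q-c},3/{c}}
  {\draw (\x,-1.27)--(\x,-1.53) node[below] {$\lab$};}
\node[left] at (-0.2,-1.4) {$W$ modulo $c$};
\draw[->] (0.6,-0.2)--(0.6,-1.2);
\draw[->] (5.1,-0.2)--(2.1,-1.2);
\end{tikzpicture}
\caption{Winning values of $p_1$ when $m=2$ and $p_2=q\in(c,2c)$, before and after the shift.}
\label{fig:fold}
\end{figure}

\section{Discussion}

Proposition~\ref{prop:fold} replaces a calculation by a comparison. The proof of \citet{soloff2024edge} shows that the minimum of \eqref{eq:objective} is a continuous, piecewise linear function of $p_i$, identifies its derivative with the indicator of $W$, and evaluates its total increment by following the order statistics and the minimizer as $p_i$ moves. The proof of \citet{xiang2026frequentist} finds the endpoints of the winning interval for each rank from running extrema of a leave-one-out objective, and then adds the lengths. The proof above introduces no auxiliary function and never locates $W$. It uses the definition of a minimizer twice, each time against a single competitor. The earlier proofs also show that the measure of $W$ equals $c$ when $\alpha\le1$. Theorem~\ref{thm:masl} does not need this, but Appendix~\ref{app:equality} recovers it.

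The conclusions themselves are not new, and the conditioning step, the case split on $m_0$ and the pigeonhole principle are borrowed from the sources cited above. We are not aware of an earlier appearance of \eqref{eq:between} or of its use modulo the slope. Related bounds hold in discrete settings. \citet{soloff2026knockoff} proves one for knockoff statistics by a telescoping sum. \citet{gao2026conformal} prove one for conformal $p$-values; we have not compared their argument with ours.

Like the earlier proofs, ours needs only that each null $p$-value be uniform given all the others, so the non-null $p$-values may depend on one another and may have atoms. Uniformity serves to convert the length of $W$ into a probability. A super-uniform law can put mass greater than $c$ on a set such as $(q,q+c)$, and SL can indeed exceed its level under independent super-uniform nulls \citep[Proposition~1]{li2027sharp}. Finally, under the global null $\bFDR(R_\alpha)$ is the probability that $p_{(k)}\le\alpha k/m$ for some $k\ge1$. Section~\ref{sec:main} thus also proves the inequality of \citet{simes1986} for independent uniform $p$-values.

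\appendix
\section{Appendix}

\subsection{Equality in Proposition~\ref{prop:fold}}\label{app:equality}

For $\alpha\le1$ the shifted pieces of $W$ fill $[0,c)$, as they do in Figure~\ref{fig:fold}. This gives the equality case of Lemma~2 in \citet{soloff2024edge}. It is not used in Section~\ref{sec:main}.

\begin{proposition}
If $0<\alpha\le1$, then all but finitely many residue classes modulo $c$ contain a winning value. Hence $W$ has measure exactly $c$.
\end{proposition}

\begin{proof}
Let $q_1\le\dots\le q_{m-1}$ be the fixed $p$-values and $q_0=0$. Put $d_j=q_j-cj$ and $\mu=\min_{0\le j<m}d_j\le0$. All but finitely many residue classes have a representative $z\in(\mu,\mu+c)$ that differs from every $d_j$. Given such a $z$, let $k-1$ be the largest index $j$ with $d_j<z$, and set $x=z+c(k-1)$.

Then $q_{k-1}<x<ck\le1$, and if $k<m$ then $q_k>z+ck>x$. So $p_i=x$ lies in $(0,1)$, is untied, and has rank $k$. The objective \eqref{eq:objective} equals $z-c$ at $k$. At $j<k$ it equals $d_j\ge\mu>z-c$, and at $j>k$ it equals $d_{j-1}-c>z-c$. Thus $x$ is a winning value congruent to $z$ modulo $c$. The disjoint shifted pieces in the proof of Proposition~\ref{prop:fold} therefore cover all but finitely many points of $[0,c)$.
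\end{proof}

\end{document}
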